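\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cRb}{\overline{\mathcal{R}}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The computational price of misspecification:\\ Fast rates for agnostic tensor regression of every order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study square loss prediction with order-$k$ tensors of side $d$ and multilinear rank $r$, from $n$ gaussian measurements. If the low-rank model is correct, a spectral method has excess risk $O((r^k+rd^{k/2})/n)$. We ask what polynomial time allows when the model may be wrong.

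For every even $k\ge4$ we give a polynomial time algorithm that satisfies an exact oracle inequality at the rate $\widetilde O(\cR_k/n)$, where
\[
\cR_k=r^k+\min_{2\le t\le\lceil k/2\rceil}\big\{d^{k/2}r^{t/2}+d^{k-2t}r^{2t}\big\}.
\]
It needs no orthogonality, incoherence or conditioning assumption. We also prove a matching low-degree lower bound, so the exponent is optimal at every rank under the low-degree conjecture for one explicit testing problem. For odd $k\ge5$ the bounds match outside a window of ranks around $d^{2/3}$. Thus misspecification costs at most logarithmic factors at order four, and under the conjecture it costs a power of $d$ at every order from five on. The algorithm uses online learning over a sum-of-squares relaxation to shrink the ambient space while retaining the low-rank signal.
\end{abstract}

\section{Introduction}

A low-rank model is usually an approximation, so one wants guarantees that survive when it is wrong. For matrices these come at no cost. Koltchinskii, Lounici and Tsybakov (2011) showed that a convex program predicts as well as the best rank-$r$ matrix, at the rate that would be available if the data really had rank $r$.

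For tensors the picture is incomplete. Foster and Risteski (2019) proved the fast rate $\widetilde O(r^2d^{3/2}/n)$ for third-order orthogonal tensors, under both entrywise and gaussian measurements. They asked which rates are the best that a polynomial time algorithm can achieve. We study this question for tensors of arbitrary order under gaussian measurements.

We observe i.i.d.\ pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution $\mathcal D$. The tensor $X\in(\R^d)^{\otimes k}$ has independent standard gaussian entries, and all we know about the response is that $|Y|\le1$. Write $L_{\mathcal D}(T)=\E(\ip{T,X}-Y)^2$. The \emph{multilinear rank} $r(T)$ is the least positive integer that bounds the ranks of all $k$ single-mode flattenings of $T$. A tensor that is a sum of $r$ rank-one terms has $r(T)\le r$. A \emph{fast rate} is a bound
\[
L_{\mathcal D}(\widehat T)-\min_{T:\,r(T)\le r}L_{\mathcal D}(T)\le\frac{C(d,r)}{n}\qquad\text{for all }n.
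\]
The model is \emph{well-specified} if the best linear predictor $\E[YX]$ has multilinear rank at most $r$. In that case the higher-order SVD achieves $C(d,r)=O(r^k+rd^{k/2})$. Two questions arise.
\begin{itemize}
\item Can an efficient algorithm keep this rate without the assumption, as it can for matrices?
\item If it cannot, what is the smallest achievable $C(d,r)$?
\end{itemize}

\subsection{Our contributions}

Define
\begin{equation}\label{eq:R}
\cR_k(d,r)=r^k+\min_{2\le t\le\lceil k/2\rceil}\big\{d^{k/2}r^{t/2}+d^{k-2t}r^{2t}\big\}.
\end{equation}

\begin{theorem}[informal]\label{thm:informal}
Let $k\ge4$ be even. A polynomial time algorithm guarantees, with high probability,
\[
L_{\mathcal D}(\widehat T)\le\min_T\Big\{L_{\mathcal D}(T)+\widetilde O\Big(\frac{\cR_k(d,r(T))}{n}\Big)\Big\}.
\]
Under Conjecture~\ref{conj}, for any rank $r=r(d)$ and any $\varepsilon>0$, no polynomial time algorithm has the fast rate $d^{-\varepsilon}\cR_k(d,r)/n$.
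\end{theorem}

The formal statements are Theorems~\ref{thm:sensing} and~\ref{thm:lower}. For comparison, applying the matrix theory to the square flattening gives $d^{k/2}r^{k/2}/n$.

\paragraph{The price of misspecification.} At order four, $\cR_4\asymp r^4+rd^2$, which is the well-specified rate. At order five and $r=d^{3/5}$, we have $\cR_5\asymp d^{3.4}$, while the well-specified rate is $d^{3.1}$. At order six there are four regimes:
\begin{center}
\begin{tabular}{l|cccc}
$\log_d r$ & $[0,1/3]$ & $[1/3,2/5]$ & $[2/5,2/3]$ & $[2/3,1]$\\\hline
well-specified & $d^3r$ & $d^3r$ & $d^3r+r^6$ & $r^6$\\
agnostic & $d^3r$ & $d^2r^4$ & $d^3r^{3/2}$ & $r^6$
\end{tabular}
\end{center}
For $r=\sqrt d$ we have $\cR_k\ge d^{3k/5}$, against a well-specified rate of $d^{(k+1)/2}$. So there is a polynomial gap for every $k\ge5$, and its exponent grows linearly in $k$.

\paragraph{Algorithm.} The algorithm is improper. It looks for one direction that correlates with the current residual, and then boosts. To find the direction it exploits a dichotomy. If the residual has much energy relative to the dimension of the current search space, the raw data already correlate with it. Otherwise few low-rank subspaces can carry much energy, and we can pass to a smaller space that retains their contribution.

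\paragraph{Covering theorem.} The second alternative is our main technical result, Theorem~\ref{thm:cover}. It shrinks a block of $t$ modes at a cost of $d^{k/2}r^{t/2}$, where principal component analysis would cost $d^{k/2}r^t$. Shrinking two disjoint blocks repeatedly leads to a space of dimension about $d^{k-2t}r^{2t}$. These are the two terms in \eqref{eq:R}.

\paragraph{Lower bounds.} We surround a low-rank tensor with a diffuse full-rank one that cancels its effect on the second moments of any $s$ modes. The diffuse part is too weak to be worth predicting, and it hides the low-rank part from polynomials of degree $d^{\Omega(1)}$.

\paragraph{Scope.} The lower bound holds for every $k\ge4$. For odd $k\ge5$ the upper bound matches it unless $\frac{2k-4}{3k-5}<\log_d r<\frac{2k+2}{3k-1}$. In that window a gap of at most $\sqrt d$ remains. For $k=3$ we obtain $\widetilde O((rd^{3/2}+r^2d)/n)$. For bounded responses this improves the rank dependence in the sensing bound of Foster and Risteski and removes orthogonality. We do not treat entrywise sampling.

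\subsection{Related work}

The closest work is that of Foster and Risteski (2019), who built on the slow rates of Barak and Moitra (2016). Well-specified tensors of low multilinear rank, and their computational thresholds, are studied by Zhang and Xia (2018) and Luo and Zhang (2024). Beyond exact low rank, Lee and Wang (2023) treat latent variable models. Kumar et al.\ (2025) give third-order bounds with a constant factor on the approximation error. We are not aware of earlier work that determines the agnostic rate as a function of the rank, or that separates it from the well-specified rate.

Related separations are known elsewhere. Robustness to adversarial perturbations has a computational cost in sparse PCA (d'Orsi et al., 2020). Tang, Han and Zhang (2026) give low-degree evidence that estimating a cumulant tensor can be easier than detecting it.

We use several existing ideas. The relaxation combines the rearrangement of Van Loan and Pitsianis (1993) with the degree-four bound of Hopkins, Shi and Steurer (2015). The online learner uses random playouts (Rakhlin, Shamir and Sridharan, 2012; Abernethy et al., 2014). The boosting step resembles the approximate projection method of Hegde, Indyk and Schmidt (2015). The hard instance is a quiet planting in the sense of Bandeira, Kunisky and Wein (2020). It uses limited independence much as lower bounds for constraint satisfaction do (Kothari et al., 2017), and distributions of the kind it needs were studied by Peled, Yadin and Yehudayoff (2011).

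\subsection{Preliminaries}

The order $k\ge3$ is fixed, $N=d^k$, and $d$ is larger than a constant. The constants $c,C$ depend only on $k$. The norm $\|\cdot\|$ is the Frobenius norm, for linear maps as well as tensors. A \emph{contraction} is a linear map with $\|\cdot\|_\op\le1$. We write $\cor(H,F)=\ip{H,F}/\|H\|$, with $\cor(0,F)=0$. We treat gaussian sampling, eigendecomposition and semidefinite programming as exact polynomial time operations.

An \emph{$r$-box} on $t$ modes is a product $P_1\otimes\dots\otimes P_t$ of orthogonal projections on $\R^d$, each of rank at most $r$. Thus $r(T)\le r$ if and only if some $r$-box on all $k$ modes fixes $T$. A \emph{copy} of a matrix or tensor $F$ is an observation $F+Z$, where $Z$ has fresh independent $\mathcal N(0,1)$ entries.

\section{Covering the low-rank directions}\label{sec:cover}

\subsection{A sum-of-squares relaxation of boxes}

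Regrouping indices turns a $d^t\times d^t$ matrix $K$ into a tensor $K^\sharp\in(\R^{d^2})^{\otimes t}$. An $r$-box becomes the rank-one tensor $\mathrm{vec}(P_1)\otimes\dots\otimes\mathrm{vec}(P_t)$, whose norm is at most $r^{t/2}$. Relaxing the set of rank-one tensors gives the following.

\begin{lemma}\label{lem:relax}
For $1\le t\le k$ and $r\le d$ there is a compact convex set $\cK$ of symmetric $d^t\times d^t$ matrices, described by a semidefinite program of polynomial size, that contains every $r$-box. Every $K\in\cK$ has $0\preceq K\preceq I$ and $\tr K\le r^t$. For a standard gaussian matrix $\Gamma$,
\[
w(\cK):=\E\max_{K\in\cK}\ip{\Gamma,K}\le C\,d^{t/2}r^{\max(t,2)/2}\log^{1/4}d.
\]
\end{lemma}

\subsection{The covering theorem}

We seek an operator $A$ of small trace such that the discarded part $(I-A)F$ has little energy in any given box.

\begin{theorem}[Covering]\label{thm:cover}
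Let $D=d^t\le m$ and $\mu>0$. Given one copy of $F\in\R^{D\times m}$, a polynomial time algorithm returns a matrix $A$ with $0\preceq A\preceq I$ and $\tr A\le r^t/\mu$. If $\|F\|_\op\le6\sqrt m$, then every fixed $r$-box $P$ on $t$ modes satisfies
\[
\E\|P(I-A)F\|^2\le\mu\|F\|^2+C\sqrt{mD}\;r^{\max(t,2)/2}\log^{1/4}d.
\]
\end{theorem}

A natural approach is to find a box with large energy, project it away, and repeat. This can take polynomially many rounds, and each projection changes the energies of the other boxes. We cannot afford fresh data in each round, and reusing data biases the estimates.

Instead, we convert the copy into $m$ independent vectors $y_c\sim\mathcal N(0,I+FF^\top/(9m))$ and use one vector per round. Put $\eta=\sqrt{r^t/(mD)}$ and define
\begin{equation}\label{eq:potential}
h(W)=\max_{K\in\cK}\Big\{\ip{W,K}-\frac{\|K\|^2}{2\eta}\Big\},\qquad
\Psi_c(W)=\E\,h\Big(W+5\sum_{i=1}^{m-c}(z_iz_i^\top-I)\Big),
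\end{equation}
where the $z_i\in\R^D$ are independent standard gaussian vectors.

\paragraph{Covering algorithm.} Set $W_0=0$. For $c=1,\dots,m$:
\begin{enumerate}
\item Estimate $\nabla\Psi_{c-1}(W_{c-1})$ by $\widehat K_c$, the average of the maximizers in \eqref{eq:potential} over $m$ independent draws of the sequence $(z_i)$.
\item Let $G_c$ be the spectral projection of $\widehat K_c$ onto the eigenvalues that are at most $\mu$.
\item Set $W_c=W_{c-1}+G_c(y_cy_c^\top-I)G_c$.
\end{enumerate}
Return $A=I-\frac1m\sum_cG_c$.

The matrix $\widehat K_c$ predicts where energy remains, and $G_c$ removes the directions on which that prediction puts much weight. Since $G_c$ is chosen before $y_c$ is seen, the update is unbiased.

\section{Agnostic tensor regression}\label{sec:main}

Our upper bounds are stated in terms of
\begin{equation}\label{eq:Rbar}
\cRb_k(d,r)=r^k+\min_{1\le t\le\lceil k/2\rceil}\big\{d^{\max(k/2,\,t)}\,r^{\max(t,2)/2}+d^{k-2t}r^{2t}\big\}.
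\end{equation}
For $k\ge4$ the choice $t=1$ is never better than $t=2$. Hence $\cRb_k=\cR_k$ for even $k\ge4$. For odd $k\ge5$ only the term $t=(k+1)/2$ differs, so $\cRb_k\le\sqrt d\,\cR_k$. If $\log_dr\le\frac{2k-4}{3k-5}$, then $t=(k-1)/2$ does as well in \eqref{eq:R} up to a factor of two. If $\log_dr\ge\frac{2k+2}{3k-1}$, then both quantities are $\Theta(r^k)$.

\subsection{Tensor denoising}

We first consider the observation $\bY=F+\sigma Z$, where $F\in(\R^d)^{\otimes k}$ is arbitrary and $\sigma$ is known.

\begin{theorem}\label{thm:denoise}
There is a polynomial time estimator $\widehat F$ such that for all tensors $F$ and $T$,
\[
\E\big(\|\widehat F-F\|^2-\|T-F\|^2\big)_+\le C\sigma^2\,\cRb_k(d,r(T))\log^6d.
\]
\end{theorem}

The estimator is not told the rank. For comparison we record the well-specified rate, which follows from the standard analysis of the higher-order SVD.

\begin{proposition}\label{prop:well}
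Given $r\ge r(F)$, a polynomial time estimator has $\|\widehat F-F\|^2\le C\sigma^2(r^k+rd^{k/2})$ with probability $1-o(1)$.
\end{proposition}

\subsection{Tensor sensing}

\begin{theorem}\label{thm:sensing}
Let $\delta\in(0,1)$. There is a polynomial time algorithm such that, whenever $X$ is standard gaussian and $|Y|\le1$, with probability at least $1-\delta$,
\[
L_{\mathcal D}(\widehat T)\le\min_T\Big\{L_{\mathcal D}(T)+\frac{C\,\cRb_k(d,r(T))\log^6d\,\log(2/\delta)}{n}\Big\}.
\]
\end{theorem}

The proof is a reduction to denoising. The same reduction carries Proposition~\ref{prop:well} over to well-specified sensing.

\paragraph{Overview of analysis.} Both theorems rest on the following weak learner.

\begin{lemma}[Weak learning]\label{lem:weak}
Let $r\le d$ and $L=\lceil\log_2N\rceil+3$. From $L+2$ copies of $F$, a polynomial time algorithm computes a list of $O(L^2)$ tensors. Suppose an $r$-box $P$ on all $k$ modes has $\|PF\|^2\ge C\,\cRb_k(d,r)\log^4d$. Then with probability at least $1/2$, the list contains an $H$ with $\cor(H,F)\ge\|PF\|/50$.
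\end{lemma}

Here is the idea, for $2t\le k$ and ignoring logarithms. Let $S=\|PF\|^2$. We maintain a contraction $\cL$ such that $\cL F$ still has energy about $S$ in $P$. Write $v=\|\cL F\|^2$ for the remaining energy and $V=\|\cL\|^2$ for the effective dimension.

If $v\ge\sqrt{SV}$, applying $\cL^\top\cL$ to a copy of $F$ gives correlation about $\sqrt S$. Otherwise we apply Theorem~\ref{thm:cover} to two disjoint blocks of $t$ modes, with $\mu\approx S/v$. The new effective dimension is about
\[
d^{k-2t}\Big(\frac{r^tv}{S}\Big)^2\le V\cdot\frac{d^{k-2t}r^{2t}}{S}.
\]
So $V$ falls geometrically when $S\gg d^{k-2t}r^{2t}$, and the first case must occur within $O(\log d)$ rounds.

To obtain an oracle inequality with leading constant one, we split the difference between the benchmark and the current estimate into a known tensor and a tensor of rank at most $2r$. One of the two correlates with the residual, and either case lets us reduce the excess risk by a constant factor.

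\section{Computational lower bounds}\label{sec:lower}

Fix $1\le s<k$ and suppose $p=r/d\le1/2$. Let $\pi$ be the law of $k$ independent Bernoulli$(p)$ bits. Lemma~\ref{lem:nu} constructs a law $\nu$ on $\{0,1\}^k$ with the same $s$-wise marginals as $\pi$ and with $\nu(1,\dots,1)\ge cp^s$. Draw independent uniformly random rank-$r$ projections $P_1,\dots,P_k$, and put
\[
\Phi=\sum_{z\in\{0,1\}^k}\frac{\nu(z)}{\pi(z)}\bigotimes_{i=1}^k\big(z_iP_i+(1-z_i)(I-P_i)\big).
\]
For a signal level $S$, let $\omega=S/(Np^s)$. We consider two distributions for $\bY=F+Z$.
\begin{itemize}
\item \emph{Planted} ($\bP$): $F\sim\mathcal N(0,\omega\Phi)$.
\item \emph{Null} ($\bQ$): $F\sim\mathcal N(0,\omega I)$.
\end{itemize}
Under $\bP$, the box $P_1\otimes\dots\otimes P_k$ carries expected energy at least $cS$. Under $\bQ$, no estimator improves on zero by more than $\omega^2N=S^2/(d^{k-2s}r^{2s})$ in expectation. The next theorem is unconditional.

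\begin{theorem}\label{thm:lowdeg}
Fix $\varepsilon>0$, and suppose
\begin{equation}\label{eq:hard}
S\le d^{-\varepsilon}\min\big\{d^{k-s}r^s,\ d^{k/2}r^{(s+1)/2}\big\}.
\end{equation}
For large $d$, every polynomial $f$ of degree at most $d^{\varepsilon/k}$ satisfies
\[
|\E_{\bP}f-\E_{\bQ}f|\le Cd^{-\varepsilon/2}\sqrt{\operatorname{Var}_{\bQ}f}.
\]
\end{theorem}

Such bounds are the standard evidence for hardness in gaussian models (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019). General forms of the low-degree conjecture have counterexamples (Buhai et al., 2025), so we assume it only for this problem.

\begin{conjecture}\label{conj}
Fix $k,s,\varepsilon$. Along any sequence of parameters with $d\to\infty$ that satisfies \eqref{eq:hard}, no polynomial time test distinguishes $\bP$ from $\bQ$ with error probability $o(1)$.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Let $k\ge4$, $\varepsilon>0$ and $r=r(d)\le d$. No polynomial time estimator guarantees, for every $F$ and with probability $1-o(1)$,
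\begin{equation}\label{eq:toogood}
\|\widehat F-F\|^2\le\min_{r(T)\le r}\|T-F\|^2+d^{-\varepsilon}\sigma^2\cR_k(d,r).
\end{equation}
Likewise, no polynomial time sensing algorithm has excess risk at most $d^{-\varepsilon}\cR_k(d,r)/n$ with probability $1-o(1)$ for every $\mathcal D$ and $n$.
\end{theorem}

The sensing statement is proved at $n=d^{3k}$. It determines the numerator of a fast rate, and does not exclude better bounds at particular smaller sample sizes.

\paragraph{Comparison with certification.} A common way to analyze a convex relaxation is to certify that the noise has little energy in every box. The same instance limits that approach. Under $\bQ$ the observation is pure gaussian noise, while under $\bP$ it has energy about $S$ in a box. The conjecture therefore rules out efficient certificates polynomially below the minimum in \eqref{eq:hard}. For $k=4$ and $s=2$ this minimum is $d^2r^{3/2}$. Our rate $d^2r+r^4$ is polynomially smaller whenever $r=d^\alpha$ with $0<\alpha<4/5$.

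\section{Conclusion}

Under a low-degree conjecture, the agnostic and well-specified rates of efficient tensor regression separate at order five, and \eqref{eq:R} is the agnostic rate for every even $k\ge4$. We expect \eqref{eq:R} to be correct in the remaining window for odd $k$ as well. Our proof loses there because one block has more rows than columns. It is also open whether the same rates hold for entrywise sampling, where our conversion to independent vectors is unavailable, and whether Conjecture~\ref{conj} follows from the hardness of tensor PCA.

\section*{References}
{\small
Abernethy, Lee, Sinha and Tewari (2014). Online linear optimization via smoothing. \emph{COLT}.

Bandeira, Kunisky and Wein (2020). Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}.

Barak and Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.

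Buhai, Hsieh, Jain and Kothari (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.

Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}.

De Lathauwer, De Moor and Vandewalle (2000). A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}

Dembo, Cover and Thomas (1991). Information theoretic inequalities. \emph{IEEE Trans. Inf. Theory}.

d'Orsi, Kothari, Novikov and Steurer (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. \emph{FOCS}.

Foster and Risteski (2019). Sum-of-squares meets square loss: Fast rates for agnostic tensor completion. \emph{COLT}.

Hegde, Indyk and Schmidt (2015). Approximation algorithms for model-based compressive sensing. \emph{IEEE Trans. Inf. Theory}.

Hopkins (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell.

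Hopkins, Shi and Steurer (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}.

Koltchinskii, Lounici and Tsybakov (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}

Kothari, Mori, O'Donnell and Witmer (2017). Sum of squares lower bounds for refuting any CSP. \emph{STOC}.

Kumar et al.\ (2025). Bias-variance tradeoff in tensor estimation. Preprint.

Kunisky, Wein and Bandeira (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

Lee and Wang (2023). Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043.

Luo and Zhang (2024). Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. \emph{Ann. Statist.}

Meckes (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge.

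Peled, Yadin and Yehudayoff (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms}.

Rakhlin, Shamir and Sridharan (2012). Relax and randomize: from value to algorithms. \emph{NIPS}.

Tang, Han and Zhang (2026). Statistical and computational limits for cumulant tensor inference. arXiv:2603.26029.

Tropp (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}

Van Loan and Pitsianis (1993). Approximation with Kronecker products. \emph{Linear Algebra for Large Scale and Real-Time Applications}.

Zhang and Xia (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inf. Theory}.
}

\appendix

\section{Preliminaries}

\paragraph{Simulating copies.} From $\bY=F+\sigma Z$ we can make $q$ independent observations of $F$ with noise variance $q\sigma^2$. Take $\bY+\sqrt q\,\sigma(Z_i-\frac1q\sum_jZ_j)$ for fresh $Z_1,\dots,Z_q$. From a copy of $F$ we can also make a copy of $F-H$ for a known $H$. For a known contraction $\cL$, we get a copy of $\cL F$ by applying $\cL$ and adding $\mathcal N(0,I-\cL\cL^\top)$ noise.

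\paragraph{Standard facts.}
\begin{enumerate}
\item[(F1)] An $a\times b$ standard gaussian matrix $Z$ has $\E\|Z\|_\op\le\sqrt a+\sqrt b$, and $\|Z\|_\op\le\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$. Also $\|ZZ^\top-bI\|_\op\le C(\sqrt{ab}+a)$ with probability at least $1-2e^{-a}$ (Davidson and Szarek, 2001).
\item[(F2)] For fixed $a\times b$ matrices $M_i$ and independent standard gaussians $g_i$, we have $\E\|\sum g_iM_i\|_\op\le\sqrt{2v\log(a+b)}$. Here $v$ is the larger of $\|\sum M_iM_i^\top\|_\op$ and $\|\sum M_i^\top M_i\|_\op$ (Tropp, 2015).
\item[(F3)] Let $[X]_r$ be obtained by projecting each mode of $X$ onto the top $r$ left singular vectors of the corresponding flattening of $X$. Then $r([X]_r)\le r$, and $\|X-[X]_r\|^2\le k\|X-T\|^2$ whenever $r(T)\le r$. This is the truncation bound of De Lathauwer et al.\ (2000) combined with the Eckart--Young theorem.
\item[(F4)] If $\xi_1,\dots,\xi_n$ are i.i.d.\ centered random vectors and $\gamma$ is the standard gaussian law, then $\mathrm{KL}(n^{-1/2}\sum\xi_i\,\|\,\gamma)\le\mathrm{KL}(\xi_1\|\gamma)$. This is the Shannon--Stam inequality (Dembo, Cover and Thomas, 1991).
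\item[(F5)] If $f$ is $1$-Lipschitz on $SO(d)$ in the Frobenius norm, then under Haar measure $\|f-\E f\|_{L^q}\le C\sqrt{q/d}$ for all $q\ge1$ (Meckes, 2019).
\end{enumerate}
We also use a decoupling identity. If $Z,Z'$ are independent standard gaussian arrays, so are $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$. Every bilinear map $B$ satisfies
\begin{equation}\label{eq:decouple}
B(Z,Z)-B(Z',Z')=B(U,V)+B(V,U).
\end{equation}

\section{Proofs from Section~\ref{sec:cover}}

\begin{proof}[Proof of Lemma~\ref{lem:relax}]
For $t=1$, take $\cK=\{0\preceq K\preceq I,\ \tr K\le r\}$. Then $w(\cK)\le r\,\E\|\Gamma\|_\op\le2r\sqrt d$. For $t\ge2$, take
\[
\cK=\{K:\ 0\preceq K\preceq I,\ \tr K\le r^t,\ K^\sharp\in r^{t/2}\mathcal B\},
\]
where $\mathcal B$ is a convex set containing all rank-one tensors of norm at most one. The map $K\mapsto K^\sharp$ only permutes entries. So it suffices to find such a $\mathcal B$ with $w(\mathcal B)\le Cd^{t/2}\log^{1/4}d$.

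For even $t$, let $\mathcal B$ be the nuclear norm ball of the $d^t\times d^t$ flattening that separates the first $t/2$ factors of $(\R^{d^2})^{\otimes t}$ from the rest. By (F1), $w(\mathcal B)\le2d^{t/2}$.

For odd $t$, group the factors as $\R^a\otimes\R^b\otimes\R^b$, with $a=d^2$ and $b=d^{t-1}$. Let $\mathcal B$ consist of the tensors $\widetilde\E[x\otimes y\otimes z]$, where $\widetilde\E$ is a degree-four pseudoexpectation on three unit spheres. This means a linear functional on polynomials of degree at most four with $\widetilde\E1=1$ that is nonnegative on squares and vanishes on multiples of $\|x\|^2-1$, $\|y\|^2-1$ and $\|z\|^2-1$.

Let $\Gamma_1,\dots,\Gamma_a$ be the $b\times b$ slices of a standard gaussian tensor $\Gamma$, and let $Q=\sum_i(\Gamma_i\otimes\Gamma_i-\E[\Gamma_i\otimes\Gamma_i])$. Cauchy--Schwarz for $\widetilde\E$ gives
\[
\big(\widetilde\E\ip{\Gamma,x\otimes y\otimes z}\big)^2\le\widetilde\E\sum_i(y^\top\Gamma_iz)^2=a+\widetilde\E\,(y\otimes y)^\top Q(z\otimes z)\le a+\|Q\|_\op.
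\]
By Jensen's inequality and \eqref{eq:decouple}, $\E\|Q\|_\op\le2\E\|\sum_iU_i\otimes V_i\|_\op$. Given the $V_i$, this is a gaussian series with $v=b\max\{\|\sum V_iV_i^\top\|_\op,\|\sum V_i^\top V_i\|_\op\}$. By (F1), $\E\sqrt v\le Cb\sqrt a=Cd^t$. Thus (F2) gives $\E\|Q\|_\op\le Cd^t\sqrt{\log d}$, and the bound on $w(\mathcal B)$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Write $R=r^t$ and $\Sigma=FF^\top/(9m)$. Then $\Sigma\preceq4I$ and $\|\Sigma\|\le4\sqrt D$. Every $K\in\cK$ has $\|K\|^2\le R$.

\emph{Independent vectors.} Let $\bY$ be the copy of $F$. Draw an $m\times m$ matrix $\Xi$ with independent $\mathcal N(0,1/m)$ entries. If $\|\Xi\|_\op>3$, return $A=0$. Otherwise draw a standard gaussian $D\times m$ matrix $Z'$, and let $y_1,\dots,y_m$ be the columns of
\[
\tfrac13\big(\bY\Xi+Z'(9I-\Xi^\top\Xi)^{1/2}\big).
\]
Given $\Xi$, this is a copy of $F\Xi/3$. If such a copy were supplied for every $\Xi$, its columns would be i.i.d.\ $\mathcal N(0,I+\Sigma)$. We analyze that ideal experiment. By (F1), the event $\|\Xi\|_\op>3$ adds at most $e^{-m/2}\|F\|^2\le36m^2e^{-m/2}\le C$ to the expected error.

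\emph{The trace.} Since $\widehat K_c\in\cK$, it has at most $R/\mu$ eigenvalues above $\mu$. Hence $\tr(I-G_c)\le R/\mu$. So $0\preceq A\preceq I$ and $\tr A\le R/\mu$ on every input.

\emph{One round.} The function $h$ is convex, and its gradient is the maximizer in \eqref{eq:potential}. That maximizer is the Euclidean projection of $\eta W$ onto $\cK$, so it is $\eta$-Lipschitz in $W$. Each $\Psi_c$ is therefore convex with $\eta$-Lipschitz gradient.

Condition on everything that precedes $y_c$, including $G_c$. Then $x=G_cy_c$ is centered gaussian with covariance $\Omega=G_c+G_c\Sigma G_c\preceq5I$, and
\[
W_c=W_{c-1}+G_c\Sigma G_c+(xx^\top-\Omega).
\]
Take an independent $x'\sim\mathcal N(0,5I-\Omega)$. The vector $z=(x+x')/\sqrt5$ is standard gaussian, and $\E[5(zz^\top-I)\mid x]=xx^\top-\Omega$. Jensen's inequality and smoothness give
\begin{align*}
\E_{y_c}\Psi_c(W_c)&\le\Psi_{c-1}(W_{c-1}+G_c\Sigma G_c)\\
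&\le\Psi_{c-1}(W_{c-1})+\ip{K_c,G_c\Sigma G_c}+8\eta D,
\end{align*}
where $K_c=\nabla\Psi_{c-1}(W_{c-1})$. By construction $G_c\widehat K_cG_c\preceq\mu I$. Also $\E\|\widehat K_c-K_c\|\le\sqrt{R/m}$, since $\widehat K_c$ averages $m$ independent unbiased estimates of norm at most $\sqrt R$. Thus
\[
\E\ip{K_c,G_c\Sigma G_c}\le\mu\tr\Sigma+4\sqrt{RD/m}.
\]
Summing over $c$, and using $\Psi_m=h$, we get
\begin{equation}\label{eq:sum}
\E h(W_m)\le\Psi_0(0)+\mu\|F\|^2/9+12\sqrt{RmD}.
\end{equation}

\emph{The initial potential.} Let $U,V$ be independent standard gaussian $D\times m$ matrices. By Jensen's inequality and \eqref{eq:decouple}, $\Psi_0(0)\le10\,\E\max_{K\in\cK}\ip{K,UV^\top}$. Given $V$, the rows of $UV^\top$ are independent centered gaussians with covariance $VV^\top\preceq\|V\|_\op^2I$. Adding independent centered noise to raise this covariance to $\|V\|_\op^2I$ can only increase the expected maximum. Therefore
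\[
\Psi_0(0)\le10\,\E\|V\|_\op\,w(\cK)\le20\sqrt m\,w(\cK).
\]

\emph{Conclusion.} Since $P\in\cK$, we have $\ip{P,W_m}\le h(W_m)+\frac12\sqrt{RmD}$. Since $G_c$ is independent of $y_c$, convexity gives
\[
\E\ip{P,W_m}=\frac1{9m}\sum_c\E\|PG_cF\|^2\ge\frac19\,\E\|P(I-A)F\|^2.
\]
Combining these bounds with \eqref{eq:sum} and Lemma~\ref{lem:relax} proves the theorem.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}

\subsection{The weak learner}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Let $t$ attain the minimum in \eqref{eq:Rbar}. Block 1 consists of the first $t_1=t$ modes, and block 2 of the next $t_2=\min(t,k-t)$ modes. Let $X_{[i]}$ be the flattening of $X$ with rows indexed by block $i$, padded with zeros if necessary so that it has $m_i=\max(d^{t_i},d^{k-t_i})$ columns. To pad a copy, we append pure noise.

Put $Q=r^{t_1+t_2}d^{k-t_1-t_2}$. Then $Q\le\cRb_k$. On either block, the additive term of Theorem~\ref{thm:cover} is at most $\tau=C\,\cRb_k\log^{1/4}d$. Let $S$ be the power of two with $S\le\|PF\|^2<2S$, and let $\Lambda=10^5L^2$. For a large enough constant in the hypothesis,
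\begin{equation}\label{eq:Slarge}
S\ge\max\{4\Lambda^2Q,\ \Lambda\tau\}.
\end{equation}
Replacing the factors of $P$ outside the two blocks by the identity gives a projection $P'=P^{(1)}\otimes P^{(2)}\otimes I$ with $\|P'F\|^2\ge S$. We first describe the algorithm as if it knew $S$.

\emph{Step 1: remove large singular values.} Let $\mathcal C$ be the convex set of tensors with $\|X_{[i]}\|_\op\le3\sqrt{m_i}$ for $i=1,2$. Take a copy $\bY=F+Z$ and let $\Pi\bY$ be its Euclidean projection onto $\mathcal C$. Put $H_*=\bY-\Pi\bY$ in the list, and set $F_0=F-H_*=\Pi\bY-Z$.

By (F1), $Z\in\mathcal C$ with probability at least $0.99$. Assume this. Then $\|(F_0)_{[i]}\|_\op\le6\sqrt{m_i}$, and the optimality condition for the projection gives
\[
\ip{H_*,F}=\|H_*\|^2+\ip{\bY-\Pi\bY,\Pi\bY-Z}\ge\|H_*\|^2.
\]
If $\|H_*\|\ge\sqrt S/30$, then $\cor(H_*,F)\ge\sqrt S/30\ge\|PF\|/50$ and we are done. So condition on a first copy with $\|H_*\|<\sqrt S/30$. Then $\|P'F_0\|\ge\frac{29}{30}\sqrt S$.

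\emph{Step 2: shrink.} Set $e_j=2^{-j}\sqrt{SN}$, $\mu_j=S/(\Lambda e_j)$ and $\cL_0=I$. For $j=0,\dots,L-1$, make a fresh copy of $F_j=\cL_jF_0$. Apply Theorem~\ref{thm:cover} with $\mu=\mu_j$ to its two flattenings, obtaining $A_j$ and $B_j$. Set
\[
\cL_{j+1}=(A_j\otimes B_j\otimes I)\cL_j.
\]
Each $\cL_j$ is a tensor product of contractions on the blocks. So $F_j$ satisfies the same operator norm bounds as $F_0$. Moreover,
\begin{equation}\label{eq:dim}
\|\cL_j\|^2\le e_j^2/S\qquad(0\le j\le L).
\end{equation}
For $j=0$ both sides equal $N$. For the other indices, the trace bounds and \eqref{eq:Slarge} give $\|\cL_{j+1}\|^2\le Q/\mu_j^2=Q\Lambda^2e_j^2/S^2\le e_{j+1}^2/S$.

Let $J$ be the first index with $\|F_J\|^2>e_J$, or $J=L$ if there is none. The identity $I-A\otimes B=(I-A)\otimes I+A\otimes(I-B)$ gives
\[
\|P'(F_j-F_{j+1})\|\le\|P^{(1)}(I-A_j)(F_j)_{[1]}\|+\|P^{(2)}(I-B_j)(F_j)_{[2]}\|.
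\]
The event $j<J$ is determined before round $j$. On it, Theorem~\ref{thm:cover} bounds the conditional second moment of each term on the right by $\mu_je_j+\tau\le2S/\Lambda$. Hence
\[
\E\|P'(F_0-F_J)\|\le2L\sqrt{2S/\Lambda}\le\sqrt S/100.
\]
With probability at least $0.96$ this loss is at most $\sqrt S/4$, and then $v:=\|F_J\|^2\ge S/4$. Since $e_L\le S/8$, in that case $v>e_J$ even if $J=L$.

\emph{Step 3: output.} Take one more copy $F_0+Z$, and add $H_j=\cL_j^\top\cL_j(F_0+Z)$ to the list for $0\le j\le L$. Condition on an outcome of Step 2 with $v\ge\max(S/4,e_J)$.

The variable $\ip{H_J,F_0}$ has mean $v$ and variance at most $v$. So it is at least $v/2$ with probability at least $0.99$. By \eqref{eq:dim}, $\E\|H_J\|^2\le v+e_J^2/S\le5v^2/S$. So $\|H_J\|^2\le50v^2/S$ with probability at least $0.9$. When both events hold, $\cor(H_J,F_0)\ge\sqrt S/15$, and
\[
\cor(H_J,F)\ge\sqrt S/15-\|H_*\|\ge\sqrt S/30\ge\|PF\|/50.
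\]
The failure probabilities sum to less than $1/2$.

\emph{Unknown $S$.} Run Steps 2 and 3 for every power of two in $[1,16N]$, using the same $L+2$ copies in every run. If the true $S$ exceeds $16N$, then $e_0<S/4$ and $J=0$. The argument then uses only $H_*$ and $H_0$, which do not depend on $S$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
First suppose we have $O(\log^2d)$ independent copies of $F$. Let $\widehat F_0$ be one of them. Given $\widehat F_i$, form a list as follows. For each $\rho\in\{1,\dots,d\}$, include $[\widehat F_i]_\rho-\widehat F_i$ and the output of Lemma~\ref{lem:weak} on the residual $F-\widehat F_i$ at rank $\rho$. All values of $\rho$ share the same $L+2$ fresh copies.

Let $\Pi$ project onto the span of the list, which has dimension $\ell=O(d\log^2d)$. With a further copy $F+Z$, set $\widehat F_{i+1}=\widehat F_i+\Pi(F+Z-\widehat F_i)$.

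Fix $T$, write $r=r(T)$, and put $\Delta_i=\|\widehat F_i-F\|^2-\|T-F\|^2$. By orthogonality,
\begin{equation}\label{eq:update}
\Delta_{i+1}=\Delta_i-\|\Pi(F-\widehat F_i)\|^2+\|\Pi Z\|^2.
\end{equation}
Suppose $\Delta_i>0$, and let $u=\|T-\widehat F_i\|>0$. Then
\[
\ip{F-\widehat F_i,\,T-\widehat F_i}=(\Delta_i+u^2)/2\ge u\sqrt{\Delta_i}.
\]
Write $T-\widehat F_i=([\widehat F_i]_r-\widehat F_i)+(T-[\widehat F_i]_r)$. By (F3), the norms of the two summands add up to at most $(1+2\sqrt k)u\le3\sqrt k\,u$. So one of them has correlation at least $\sqrt{\Delta_i/(9k)}$ with the residual.

The first summand is in the list. The second is fixed by a $\min(2r,d)$-box, so in that case the residual has energy at least $\Delta_i/(9k)$ in the box. Doubling the rank changes $\cRb_k$ by at most a constant factor. Lemma~\ref{lem:weak} therefore applies once $\Delta_i\ge\Delta_*:=C\,\cRb_k(d,r)\log^4d$.

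In both cases, $\Delta_i\ge\Delta_*$ implies that $\|\Pi(F-\widehat F_i)\|^2\ge\kappa\Delta_i$ with conditional probability at least $1/2$, where $\kappa=1/(22500k)$. By \eqref{eq:update},
\[
\E(\Delta_{i+1})_+\le(1-\kappa/2)\,\E(\Delta_i)_++\Delta_*+\ell.
\]
We have $\E(\Delta_0)_+\le N$ and $\ell\le C\Delta_*$. So after $\lceil2\kappa^{-1}\log N\rceil$ rounds the expectation is at most $C\Delta_*$.

This uses $q=O(\log^2d)$ copies. We make them from $\bY$ and rescale, which multiplies the bound by $q\sigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:well}]
After splitting and rescaling we have two copies $\bY,\bY'$. Write $X_{(i)}$ for the mode-$i$ flattening, and let $\widehat P_i$ project onto the top $r$ left singular vectors of $\bY_{(i)}$. Return $(\widehat P_1\otimes\dots\otimes\widehat P_k)\bY'$.

Let $Q$ project onto the row space of $F_{(i)}$. The matrix $B=F_{(i)}+Z_{(i)}Q$ has rank at most $r$, and
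\[
\bY_{(i)}\bY_{(i)}^\top=BB^\top+Z_{(i)}(I-Q)Z_{(i)}^\top.
\]
By (F1), with probability $1-o(1)$ the last term is within $\beta=Cd^{k/2}$ of a multiple of $I$ in operator norm, and $\|Z_{(i)}Q\|_\op\le3\sqrt d$. Weyl's inequality then gives $\|(I-\widehat P_i)B\|_\op^2\le2\beta$. Since $F_{(i)}$ has rank at most $r$, we get $\|(I-\widehat P_i)F_{(i)}\|^2\le Crd^{k/2}$. The squared error of the estimator is at most the sum of these $k$ terms plus a $\chi^2$ variable with $r^k$ degrees of freedom.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Let $F=\E[YX]$. Then $\|F\|\le1$ and $L_{\mathcal D}(T)=L_{\mathcal D}(F)+\|T-F\|^2$. Fix the tensor $T$ that attains the minimum in the theorem.

For each example, draw a sign $\zeta$ with $\E[\zeta\mid X,Y]=Y/4$, and put $V=\zeta X$. Then $\E V=F/4$. With $g(x)=\E[Y\mid X=x]$, the density of $V$ with respect to the standard gaussian law $\gamma$ is $1+(g(x)-g(-x))/8$. Hence
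\[
\mathrm{KL}(V-\E V\,\|\,\gamma)=\mathrm{KL}(V\|\gamma)-\tfrac12\|\E V\|^2\le\chi^2(V\|\gamma)\le1/16.
\]
By (F4) and Pinsker's inequality, for any $n'$ the law of $\frac4{n'}\sum_{i\le n'}V_i$ is within total variation $1/4$ of the law of $F+4Z/\sqrt{n'}$. Apply Theorem~\ref{thm:denoise} to this average. By Markov's inequality, with probability at least $1/2$ the result has excess risk at most $C\,\cRb_k(d,r(T))\log^6d/n'$ relative to $T$.

Now let $q=\lceil\log_2(2/\delta)\rceil$. If $n\le q$, the zero predictor suffices. Otherwise form $q+1$ disjoint groups of size $n'=\lfloor n/(q+1)\rfloor$, and run the procedure on the first $q$. With probability at least $1-\delta/2$, some run succeeds.

Let $\Pi$ project onto the span of the $q$ outputs, let $\bar F$ be the mean of $YX$ over the last group, and return $\widehat T=\Pi\bar F$. Then
\[
\|\widehat T-F\|^2=\|(I-\Pi)F\|^2+\|\Pi(\bar F-F)\|^2.
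\]
The first term is at most the squared error of the best run. The vector $YX$ is subgaussian with an absolute constant, and $\Pi$ is independent of $\bar F$. So the second term is at most $Cq/n'$ with probability at least $1-\delta/2$. If $q\le\cRb_k(d,r(T))$, this proves the theorem.

To handle all $\delta$, replace the last step by one that reserves $\lceil n/2\rceil$ examples for $\bar F$ and splits the rest into $q$ groups (again returning zero if $n<2q$). The groups still have size $\Omega(n/q)$, and the second term becomes $Cq/n$.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{lemma}\label{lem:nu}
For $1\le s<k$ and $p\le1/2$, there is a law $\nu$ on $\{0,1\}^k$ with $\nu(1,\dots,1)\ge cp^s$ and
\[
\frac{\nu(z)}{\pi(z)}=1+\sum_{J\subseteq[k],\,|J|>s}\phi_J\prod_{i\in J}(z_i-p),\qquad|\phi_J|\le Cp^{s-|J|}.
\]
\end{lemma}

\begin{proof}
A multilinear polynomial of degree at most $s$ is determined by its values at the points of Hamming weight at most $s$. So there is a signed measure $\lambda$, depending only on $k$ and $s$, that annihilates all such polynomials, has mass $1$ at $(1,\dots,1)$, and is otherwise supported on those points. Each of those points has $\pi(z)\ge2^{-k}p^s$. Thus $\nu=\pi+cp^s\lambda$ is a probability law for small $c$.

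The products $\prod_{i\in J}(z_i-p)$ are orthogonal under $\pi$. For nonempty $J$, the coefficient of $\nu/\pi$ is
\[
\phi_J=cp^s\,(p(1-p))^{-|J|}\sum_z\lambda(z)\prod_{i\in J}(z_i-p).
\]
It vanishes when $|J|\le s$, and it obeys the stated bound otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
Divide $\bY$ by $\sqrt{1+\omega}$. Then $\bQ$ is standard gaussian and $\bP$ is a mixture of the laws $\mathcal N(0,I+M)$, where
\[
M=\frac{\omega}{1+\omega}\sum_{|J|>s}\phi_JA_J.
\]
Here $A_J$ acts as $A_i=P_i-pI$ on each mode $i\in J$, and as the identity on the other modes.

\emph{Hermite expansion.} Define the symmetric Hermite tensors by $e^{\ip{u,x}-\|u\|^2/2}=\sum_j\ip{\mathrm{He}_j(x),u^{\otimes j}}/j!$. Under $\mathcal N(0,I+M)$, the left side has mean $e^{u^\top Mu/2}$. So the odd tensors have mean zero, and $\mathrm{He}_{2j}$ has mean $\frac{(2j)!}{2^jj!}\mathrm{Sym}(M^{\otimes j})$.

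Let $M'$ be an independent draw of $M$. By orthogonality of the Hermite polynomials, every nonconstant $f$ of degree at most $q$ satisfies
\begin{equation}\label{eq:adv}
\frac{(\E_{\bP}f-\E_{\bQ}f)^2}{\operatorname{Var}_{\bQ}f}\le\sum_{1\le j\le q/2}\frac{\|\E_{\bP}\mathrm{He}_{2j}\|^2}{(2j)!}\le\sum_{1\le j\le q/2}\E\ip{M,M'}^j.
\end{equation}
The last step uses $\binom{2j}{j}\le4^j$ and the fact that symmetrization does not increase the norm.

\emph{Overlap moments.} Each $A_i$ has trace zero, so
\[
\ip{M,M'}=\Big(\frac{\omega}{1+\omega}\Big)^2\sum_{|J|>s}\phi_J^2\,d^{k-|J|}\prod_{i\in J}\ip{A_i,A_i'}.
\]
We have $\ip{A_i,A_i'}=\xi^2-r^2/d$, where $\xi=\|P_iP_i'\|$ and $\E\xi^2=r^2/d$. Write $P_i'=UP_0U^\top$, with $P_0$ fixed and $U$ Haar distributed in $SO(d)$. Then $\xi=\|P_iUP_0\|$ is $1$-Lipschitz in $U$. By (F5), $\|\xi-r/\sqrt d\|_{L^j}\le C\sqrt{j/d}$ for all $j\ge1$. Therefore
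\[
\|\ip{A_i,A_i'}\|_{L^j}\le C(r\sqrt j/d+j/d)\le Cjp.
\]
The modes are independent, and $\omega|\phi_J|\le CS/(Np^{|J|})$. So Minkowski's inequality and \eqref{eq:hard} give
\[
\|\ip{M,M'}\|_{L^j}\le C\sum_{|J|>s}\frac{S^2j^{|J|}}{Nr^{|J|}}\le Cj^kd^{-2\varepsilon}.
\]
For $j\le d^{\varepsilon/k}$ this is at most $Cd^{-\varepsilon}$. Summing the geometric series in \eqref{eq:adv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\varepsilon<1$. We first rule out \eqref{eq:toogood}, even if it is only required when $\|F\|^2\le d^{k+1}\sigma^2$. Both priors used below have $\E\|F\|^2\le N$, so they satisfy this restriction with probability $1-o(1)$. After passing to a subsequence, one of the following two cases holds for all $d$.

\emph{Case 1: $\cR_k\le3\cdot2^kr^k$.} Take $\sigma=1$. Let $F$ have standard gaussian entries on a fixed $r\times\dots\times r$ block and be zero elsewhere. The posterior is gaussian with covariance $I/2$ on the block. Among balls of a given radius, the one centered at the mean has the largest gaussian measure. So any estimator has $\|\widehat F-F\|^2\le r^k/4$ with probability at most $\Pr(\chi^2_{r^k}\le r^k/2)$. This tends to zero, since $r^k\ge c\,\cR_k\to\infty$. That contradicts \eqref{eq:toogood}.

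\emph{Case 2: $\cR_k>3\cdot2^kr^k$.} Since $\cR_k\le3d^k$, we have $p<1/2$. Put
\[
a_t=d^{k-2t}r^{2t},\qquad b_t=d^{k/2}r^{t/2},\qquad\ell_t=\min(a_t,b_{t+1}).
\]
Let $t$ be the least index in $[2,\lceil k/2\rceil]$ with $a_t\le b_{t+1}$, or $t=\lceil k/2\rceil$ if there is none. Then $a_{t-1}\ge b_t$. This follows from minimality when $t>2$, and from $k\ge4$ when $t=2$. So $b_t=\ell_{t-1}$. Also, either $a_t=\ell_t$ or $a_t\le r^k$. Thus $\cR_k\le2r^k+\ell_{t-1}+\ell_t$, and some $1\le s<k$ has $\ell_s\ge\cR_k/4$. Pass to a subsequence on which $s$ is fixed.

Take $S=d^{-\varepsilon/2}\ell_s$. This satisfies \eqref{eq:hard} with $\varepsilon/2$ in place of $\varepsilon$. It also gives $\omega\le1$ and $\omega^2N=S^2/a_s\le d^{-\varepsilon/2}S$.

Given $\bY$, form $\bY_\pm=\bY\pm Z'$ with fresh noise $Z'$. These are independent observations of $F$ with $\sigma^2=2$. Compute $\widehat F$ from $\bY_+$, and answer ``planted'' if
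\[
\cor(\widehat F,\bY_-)\ge d^{-\varepsilon/6}\sqrt S.
\]
The statistic differs from $\cor(\widehat F,F)$ by a centered gaussian of variance at most $2$, and the threshold tends to infinity.

Under $\bP$, let $T=(P_1\otimes\dots\otimes P_k)F$. Then $\|T\|^2$ is a scaled $\chi^2$ variable with mean $\omega N\nu(1,\dots,1)\ge cS$. So $\|T\|^2\ge d^{-\varepsilon/4}S$ with probability $1-o(1)$. Since $\|T-F\|^2=\|F\|^2-\|T\|^2$, the guarantee \eqref{eq:toogood} gives
\[
\cor(\widehat F,F)_+^2\ge2\ip{\widehat F,F}-\|\widehat F\|^2\ge d^{-\varepsilon/4}S-8d^{-\varepsilon/2}S.
\]
So the test answers ``planted'' with probability $1-o(1)$.

Under $\bQ$, the posterior of $F$ given $\bY_+$ has covariance at most $I$, and its mean has expected squared norm at most $\omega^2N$. Hence any estimator satisfies $\E\cor(\widehat F,F)^2\le d^{-\varepsilon/2}S+1$. By Markov's inequality, the test answers ``planted'' with probability $o(1)$. This contradicts Conjecture~\ref{conj}.

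\emph{Sensing.} We turn a sensing algorithm into a denoiser. Let $\sigma=1$, $\|F\|^2\le d^{k+1}$, $n=d^{3k}$ and $\theta=F/\sqrt n$. From $\bY$, make $n$ independent tensors $V_i\sim\mathcal N(\theta,I)$. Draw uniform signs $Y_i$ and put $X_i=Y_iV_i$. These examples have $\E[Y\mid X]=\tanh\ip{\theta,X}$.

Let $\mathcal D$ have the same conditional law of $Y$ given $X$, but a standard gaussian $X$. The $\chi^2$ divergence of one simulated example from $\mathcal D$ is $\cosh(\|\theta\|^2)-1\le\|\theta\|^4$. So the simulated sample is within total variation $\|F\|^2/\sqrt n=o(1)$ of a sample from $\mathcal D$. Gaussian integration by parts gives $\E_{\mathcal D}[YX]=\beta\theta$, with $1-\|\theta\|^2\le\beta\le1$.

If $\widehat T$ has excess risk at most $d^{-\varepsilon}\cR_k/n$, then $\widehat F=\sqrt n\,\widehat T$ satisfies \eqref{eq:toogood} with $\beta F$ in place of $F$. Both distances in that inequality are $O(d^{(k+1)/2})$, and $\|F-\beta F\|\le\|F\|^3/n$. Replacing $\beta F$ by $F$ therefore changes each side by $O(d^{2k+2}/n)=o(1)$. Thus $\widehat F$ satisfies \eqref{eq:toogood} with $\varepsilon/2$ in place of $\varepsilon$, which we have ruled out.
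\end{proof}

\end{document}
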